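# Last-Iterate Rates in $C^\infty$ Co-coercive Games: The Best Anytime Exponent of Vanilla SGD Is 11/17

Claude

*Autonomous unpublished manuscript*

**Abstract.** In co-coercive games, the squared residual of vanilla stochastic gradient descent (SGD) is known to decay at a last-iterate rate of about $t^{-1/2}$. This is optimal when the game may be chosen after the time $t$. We determine the exponent when the game is fixed and infinitely differentiable. Consider any finite-dimensional, unconstrained co-coercive game with an equilibrium and a $C^\infty$ gradient operator. Stepsizes of order $t^{-11/17}$ give a squared residual of order $t^{-\gamma}$ for every $\gamma<11/17$, with game-dependent constants. This holds in probability when the noise variance grows at most affinely with the squared norm of the iterate. It holds in mean square under additional moment and growth conditions. The exponent is sharp: in one fixed four-player game, no deterministic stepsize sequence in $[0,1]$ achieves a larger one. Without noise, the sharp exponent for constant stepsizes is $11/6$. Three continuous derivatives near a single equilibrium already give a noisy exponent above $1/2$, whereas two continuous derivatives everywhere do not.

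## I. Introduction

The simplest way to learn in a continuous game is for each player to follow a noisy estimate of its own utility gradient. This rule, vanilla SGD, needs no memory and no knowledge of the other players. It converges in *co-coercive games* [2], which may be neither strongly monotone nor potential and may have a continuum of Nash equilibria. Since players experience the actions they actually play, the quantity of interest is the last-iterate residual $\|v(x_t)\|^2$, where $v$ is the game gradient operator.

Chandak, Tamizholi and Bambos [1] proved a mean-square bound of order $\log(t)/t^{1/3}$ under non-vanishing noise. Tamizholi, Chandak and Singh [3] improved it to $t^{-1/2+\epsilon}$ and gave matching lower bounds. Those lower bounds use a different game for each $t$, namely a rotation whose speed is tuned to $t$. They leave open how fast the players of one fixed game learn as time goes on.

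We answer this question for finite-dimensional games with $v\in C^\infty$. Every such co-coercive game with an equilibrium is learned at rate $t^{-11/17+\epsilon}$ for every $\epsilon>0$, and $11/17\approx0.647$ cannot be increased by any deterministic stepsize sequence in $[0,1]$. The bound holds in probability under the noise model of [1]. It holds in mean square if the higher noise moments obey similar bounds and the derivatives of $v$ grow polynomially. We assume no error bound, no nondegeneracy and no potential. The constant depends on the game, as it must in view of [3], but the exponent does not.

The improvement comes from a rigidity property. In finite dimension, co-coercivity prevents the Jacobian at an equilibrium from rotating without a proportional amount of damping. We show that smoothness and monotonicity carry this restriction from that one point to the whole trajectory, with a quantifiable loss. The slowest motion that survives is a thin helix around a nearly flat direction, and it produces the exponent $11/17$.

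### A. Related Work

Lin, Zhou, Mertikopoulos and Jordan [2] introduced co-coercive games and obtained last-iterate rates under vanishing noise. SGD in these games is a stochastic Krasnosel'skii–Mann iteration. Its last iterate under non-vanishing noise is studied in [1], [3], [4] and, for general norms, in [5]. The closest results are in [3]: stepsizes $t^{-\mathfrak b}$ with $\mathfrak b>1/2$ give $O(t^{-(1-\mathfrak b)})$, and bounded variance allows $O(\log^2(t)/\sqrt t)$. Other algorithms can be faster. With bounded variance and a horizon $T$ fixed in advance, the inertial method of [6] reaches $O(\log^2(T)/T)$ at time $T$. Our results concern vanilla SGD run with a single infinite stepsize sequence.

Without noise, the squared residual is $o(1/t)$, and linear examples show that this exponent is sharp in infinite dimension [7]. Faster rates are known under error bounds [8], [9], with exponents that depend on the error bound. Gradient flows of convex functions have squared residual $O(1/t^2)$ by Brézis's regularizing effect [10].

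Several of our tools have earlier sources. Bounding rotation by damping is the angle-boundedness of [11], [12]. We derive an approximate form of it instead of assuming it. Comparison with a restarted noiseless trajectory appears in [3], [4]. The potential in Lemma 1 adapts to the residual the Moreau envelopes used for function values in [13]. Lemma 3 is in the spirit of Korn's inequality, and Lemma 4 in that of Glaeser's inequality [14].

### B. Outline and Notation

Sections II and III describe the games and the dynamics. Section IV states the results, Section V reduces them to seven lemmas, and Section VI concludes. The appendices contain all proofs.

Norms are Euclidean, or the induced operator norms. $B_r$ is the closed ball of radius $r$ about the origin. For $y\in\mathbb R^2$, $y^\perp$ is $y$ rotated by a right angle. The constant $C$ may change from line to line.

## II. Co-coercive Games

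There are $N$ players. Player $n$ chooses $x_n\in\mathbb R^d$ and receives a continuously differentiable utility $u_n(x)$, where $x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$. The game gradient operator is $v(x)=(\nabla_{x_n}u_n(x))_{n\le N}$.

**Definition 1.** For $\lambda>0$, a map $F$ is *$\lambda$-co-coercive* if
$$\langle F(x)-F(y),x-y\rangle\ge\lambda\|F(x)-F(y)\|^2\quad\text{for all }x,y.$$
A game is $\lambda$-co-coercive if $F:=-v$ is. It is *smooth* if $v\in C^\infty$.

A $\lambda$-co-coercive map is monotone and $(1/\lambda)$-Lipschitz, and $x\mapsto x-\beta F(x)$ is nonexpansive for $0\le\beta\le2\lambda$. Each utility is then concave in its player's action, so the Nash equilibria are the zeros of $v$.

**Assumption 1.** The game is $\lambda$-co-coercive and has a Nash equilibrium $x^*$.

With scalar actions, every $C^1$ field $F$ on $\mathbb R^N$ comes from a game:
$$u_n(x)=-\int_0^{x_n}F_n(s,x_{-n})\,ds.\tag{1}$$

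### A. Examples of Smooth Co-coercive Games

*1) Slow rotations.* For $0<\omega\le1$, the planar field $F(x)=\omega^2x+\omega x^\perp$ is $\frac12$-co-coercive. Along the flow $\dot x=-F(x)$, the squared residual at time $S$ is of order $\omega^2e^{-2\omega^2S}$. This is of order $1/S$ when $S=\omega^{-2}$, which is the mechanism behind the lower bounds in [3]. For any fixed $\omega$, however, the decay is eventually exponential.

*2) Asymmetric interactions with a shared cost.* Let $F(x)=Ax+\nabla f(x)$, where the matrix $A$ is co-coercive and $f$ is a convex $C^\infty$ function with Lipschitz gradient. This game is smooth and co-coercive. It has no potential unless $A$ is symmetric, and it can be flat to infinite order along the kernel of $A$.

## III. Stochastic Gradient Dynamics and Noise Model

From now on subscripts on $x$ denote time. Starting from a deterministic profile $x_0$, the players use deterministic stepsizes $\beta_t$ and update
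$$x_{t+1}=x_t+\beta_t\big(v(x_t)+M_{t+1}\big).\tag{2}$$
Let $\mathcal F_t=\sigma(M_1,\dots,M_t)$. Our basic noise model is that of [1].

**Assumption 2.** $\mathbb E[M_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[\|M_{t+1}\|^2\mid\mathcal F_t]\le\sigma^2(1+\|x_t\|^2)$.

The next assumption is used only for bounds in mean square. It controls rare excursions to distant regions.

**Assumption 3.**

(a) For each $q>2$ there is $\sigma_q$ with $\mathbb E[\|M_{t+1}\|^q\mid\mathcal F_t]\le\sigma_q^q(1+\|x_t\|^q)$ for all $t$.

(b) Each derivative of $v$ grows at most polynomially in $\|x\|$.

## IV. Main Results

Constants in this section may depend on the game, the initial profile, the noise parameters, the stepsizes and the stated exponent. We begin with exact feedback.

**Theorem 1.** *Suppose Assumption 1 holds, the game is smooth, $M_t\equiv0$, and $\beta_t\equiv\beta\in(0,\lambda]$. Then*
$$\|v(x_t)\|^2=O(t^{-p})\quad\text{for every }p<11/6.$$
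*There is a smooth $1$-co-coercive three-player game with an equilibrium, and an initial profile, for which this bound fails for every $p>11/6$ and every $\beta\in(0,1]$.*

The proof is in Appendix I-A. Under noise we use polynomial stepsizes.

**Assumption 4.** $\beta_t=(t+T_0)^{-\mathfrak b}$, where $\frac12<\mathfrak b<1$ and $T_0\ge\max\{1,\lambda^{-1/\mathfrak b}\}$.

The next two theorems are our main results.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold and the game is smooth. Let*
$$\gamma<\min\Big\{\mathfrak b,\ \tfrac{11}{6}(1-\mathfrak b)\Big\}.$$
*Then $t^\gamma\|v(x_t)\|^2\to0$ in probability. If Assumption 3 also holds, then $\mathbb E\|v(x_t)\|^2=O(t^{-\gamma})$.*

The proof is in Appendix I-B. For every admissible $\mathfrak b$, the threshold exceeds the exponent $1-\mathfrak b$ of [3]. It is largest at $\mathfrak b=11/17$, where it equals $11/17$.

**Theorem 3.** *There exist a smooth $1$-co-coercive game with four players and scalar actions, an initial profile, and i.i.d. Gaussian noise, satisfying Assumptions 1–3, with the following property. For every deterministic sequence $\beta_t\in[0,1]$ and every $\gamma>11/17$, the sequence $t^\gamma\|v(x_t)\|^2$ is not bounded in probability, and hence not bounded in mean. Under Assumption 4, the same is true for every $\gamma>\min\{\mathfrak b,\frac{11}{6}(1-\mathfrak b)\}$.*

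The proof is in Appendix I-C. The game depends neither on $t$ nor on the stepsizes. Our last result identifies how many derivatives are needed to improve on $1/2$.

**Theorem 4.**

*(a) Suppose Assumptions 1, 2 and 4 hold, and $v$ is $C^k$ near one equilibrium for some integer $k\ge3$. Let $\gamma<\min\{\mathfrak b,(\frac32-\frac1k)(1-\mathfrak b)\}$. Then $t^\gamma\|v(x_t)\|^2\to0$ in probability. Under Assumption 3(a), also $\mathbb E\|v(x_t)\|^2=O(t^{-\gamma})$.*

*(b) There exist a $1$-co-coercive three-player game with an equilibrium and $v\in C^2$, an initial profile, and i.i.d. Gaussian noise with the following property. For every deterministic sequence $\beta_t\in[0,1]$ and every $\gamma>1/2$, the sequence $t^\gamma\|v(x_t)\|^2$ is not bounded in probability.*

The proof is in Appendix I-D. For $k=3$ and $\mathfrak b=7/13$, part (a) gives every exponent below $7/13$. We do not claim that the exponents in part (a) are sharp.

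## V. Proof Outline

The lemmas below are proved in Appendix II. Let $\Phi_S$ be the time-$S$ flow of $\dot x=-F(x)$, and define
$$m(x,y)=\langle F(x)-F(y),x-y\rangle\ge0,\qquad e(x)=m(x,x^*).$$
The flow reduces the squared distance between two points at rate $2m$. We therefore call $m$ the *dissipation*.

The first lemma reduces the stochastic problem to the flow.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $0<\beta_t\le\lambda$. For $t_1\le t_2\le T$, put $S=\sum_{t=t_1}^{t_2-1}\beta_t$ and $A_t=\lambda^2+\lambda\sum_{i=t}^{T-1}\beta_i$. Then*
$$\mathbb E\big[\|F(x_T)\|^2\mid\mathcal F_{t_1}\big]\le2\|F(\Phi_Sx_{t_1})\|^2+2\,\mathbb E[\mathcal E\mid\mathcal F_{t_1}],$$
*where*
$$\mathcal E=\sum_{t=t_1}^{t_2-1}\frac{\beta_t^2(\|F(x_t)\|^2+\|M_{t+1}\|^2)}{A_{t_2}}+\sum_{t=t_2}^{T-1}\frac{\beta_t^2\|M_{t+1}\|^2}{A_{t+1}}.$$

The next lemma is elementary. It is the step that needs finite dimension.

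**Lemma 2.** *Suppose Assumption 1 holds and $J_*=DF(x^*)$ exists. There is $\alpha<\infty$ such that, for all $\xi,\zeta$,*
$$|\langle J_*\xi,\zeta\rangle|\le\alpha\big(\langle J_*\xi,\xi\rangle+\langle J_*\zeta,\zeta\rangle\big).$$

The rigidity lemma says that a monotone map agrees with its linearization along directions of small dissipation, even over distances of order one.

**Lemma 3.** *Let $F$ be monotone and $k\ge2$. Suppose that at a point $x$ there is a polynomial map $P$ of degree less than $k$ with*
$$\|F(x+h)-F(x)-P(h)\|\le\|h\|^k\quad\text{for }\|h\|\le1.\tag{3}$$
*Let $J=DF(x)$, $\xi,\zeta\in B_2$, $0<s\le\frac12$, and*
$$\eta=\frac{m(x,x+\xi)+m(x,x+\zeta)}{s}+s^{k-1}.$$
*Then, with $C$ depending only on $k$:*

*(a) $\langle J\xi,\xi\rangle+\langle J\zeta,\zeta\rangle\le C\eta$;*

*(b) $|\langle F(x+\xi)-F(x)-J\xi,\zeta\rangle|\le C\eta$;*

*(c) $m(x+\xi,x+\zeta)\le C\eta$.*

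If $x^*=0$ and (3) holds there, then Lemmas 2 and 3(a),(b) give
$$|\langle F(y),z\rangle|\le C(k,\alpha)\Big(\frac{e(y)+e(z)}{s}+s^{k-1}\Big),\qquad y,z\in B_2,\ \ 0<s\le\tfrac12.\tag{4}$$
This restricts large loops of the trajectory. To treat small loops, we first enlarge them. The next lemma says how far a short segment of small dissipation can be extended.

**Lemma 4.** *Let $h:[-1,1]\to[0,\infty)$ be $C^{12}$, with derivatives of orders $0,\dots,12$ bounded by $1$. Suppose $0<r\le\varepsilon^{1/12}\le1$ and $\int_0^rh\le\varepsilon r$. Put $\rho=(r\varepsilon^{1/12})^{1/2}$. Then $\rho\int_0^\rho h\le C\varepsilon$ for an absolute constant $C$.*

Call $F$ *normalized of order $k$* if it is $1$-co-coercive and $C^k$, its chosen zero is $x^*=0$, and its derivatives of orders $1,\dots,k$ have norm at most $1$ on $B_2$. Lemmas 2–4 combine into the key inequality.

**Lemma 5.** *Let $0<\delta<\frac1{12}$, and let $F$ be normalized of order $k\ge1+2/\delta$. Suppose $x,y,z\in B_1$, $0<r\le2$ and $\varepsilon>0$ satisfy*
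$$\|y-x\|,\|z-x\|\le r,\qquad e(x)\le\varepsilon,\qquad m(x,y),m(x,z)\le\varepsilon r^2.$$
*Then*
$$|\langle F(y)-F(x),z-x\rangle|\le C(k,\delta,\alpha)\,r\,\varepsilon^{11/12-2\delta}.$$

Along the flow, Lemma 5 limits how much the average velocity can shrink as the averaging window grows. Over a long window the average velocity is small, because the trajectory is bounded. The instantaneous velocity must therefore be small as well.

**Lemma 6.** *Suppose Assumption 1 holds. In each case below, for every $D\ge1$ there is $C(D)$ such that*
$$\|F(\Phi_Sx)\|^2\le C(D)S^{-p}\quad\text{whenever }\|x-x^*\|\le D,\ S>0.$$

*(a) $F\in C^\infty$ and $0<p<11/6$. Under Assumption 3(b), $C(D)$ can be taken polynomial in $D$.*

*(b) $F$ is $C^k$ near $x^*$ with $k\ge3$, and $p=\frac32-\frac1k$. Here $C(D)$ can always be taken polynomial in $D$.*

For the lower bound, consider a trajectory that drifts along an axis while a sixth-power cost pulls it toward that axis. At time $S$ its distance from the axis is about $S^{-1/4}$. Co-coercivity and smoothness allow a rotation of speed about $S^{-2/3}$ that is switched off further along the axis. The residual is then about $S^{-1/4-2/3}=S^{-11/12}$. We place infinitely many such stages in one field.

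**Lemma 7.** *In each case below there exist a $2$-co-coercive field $F$ with $F(0)=0$ and a point $x_0$ with the following property. Let $\beta_t\in[0,1]$, $x_{t+1}=x_t-\beta_tF(x_t)$ and $S_t=\sum_{i<t}\beta_i$. If $S_t\to\infty$, then $\limsup_tS_t^{\,p}\|F(x_t)\|^2=\infty$ for every $p>p_0$. Otherwise $\inf_t\|F(x_t)\|>0$.*

*(a) $F\in C^\infty(\mathbb R^3;\mathbb R^3)$, each derivative of positive order is bounded, and $p_0=11/6$.*

*(b) $F\in C^2(\mathbb R^2;\mathbb R^2)$ and $p_0=1$.*

## VI. Conclusion

For fixed finite-dimensional $C^\infty$ co-coercive games with an equilibrium, the best last-iterate exponent of vanilla SGD with a deterministic stepsize sequence is $11/17$. The exponent $1/2$ remains the right one for fixed $C^2$ games and for bounds that are uniform over games. The sharp exponents for $C^k$ games with $3\le k<\infty$ remain open. So does the real-analytic case, since our slow example uses cutoff functions.

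## Appendix I. Proofs for Theorems 1–4

### A. Proof for Theorem 1

Fix $0<p<11/6$ and write $g_t=\|F(x_t)\|$. The distance $\|x_t-x^*\|$ is nonincreasing because the update is nonexpansive. For the same reason, so is $g_t=\|x_{t+1}-x_t\|/\beta$.

Apply Lemma 1 with $t_1=\lceil T/2\rceil$ and $t_2=t_1+\lfloor T/100\rfloor$. For large $T$ we have $A_{t_2}\ge\beta^2T/3$, so $\mathcal E\le0.03\,g_{t_1}^2$. Lemma 6(a) and $(T/t_1)^p\le4$ give
$$T^pg_T^2\le C+0.24\,t_1^{\,p}g_{t_1}^2.$$
By induction, $T^pg_T^2$ is bounded. The lower bound follows from Lemma 7(a) and (1). ∎

### B. Proof for Theorem 2

For $q\ge2$, Taylor's theorem gives
$$\|y+\xi\|^q\le\|y\|^q+q\|y\|^{q-2}\langle y,\xi\rangle+C_q\big(\|y\|^{q-2}\|\xi\|^2+\|\xi\|^q\big).$$
Take $y=x_t-\beta_tF(x_t)-x^*$ and $\xi=\beta_tM_{t+1}$. Since $\|y\|\le\|x_t-x^*\|$ and $\beta_t\le1$,
$$\mathbb E\|x_{t+1}-x^*\|^q\le(1+C\beta_t^2)\,\mathbb E\|x_t-x^*\|^q+C\beta_t^2.$$
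This holds for $q=2$ under Assumption 2, and for all $q\ge2$ under Assumption 3(a). As $\sum\beta_t^2<\infty$, the corresponding moments are bounded uniformly in $t$. In particular, $\mathbb E\|F(x_t)\|^2$ and $\mathbb E\|M_{t+1}\|^2$ are bounded.

Apply Lemma 1 with $t_1=\lfloor T/3\rfloor$ and $t_2=2t_1$. On $[t_1,T]$ the stepsizes are of order $T^{-\mathfrak b}$. Both $S$ and $A_{t_2}$ are of order $T^{1-\mathfrak b}$. Hence
$$\mathbb E\,\mathcal E\le CT^{-\mathfrak b}+C\sum_{j=0}^{T}\frac{T^{-2\mathfrak b}}{1+jT^{-\mathfrak b}}\le CT^{-\mathfrak b}\log T.$$

Choose $0<p<11/6$ with $p(1-\mathfrak b)>\gamma$. For each $D\ge1$, Lemma 6(a) yields
$$\mathbb E\big[\|F(x_T)\|^2\,\mathbf 1\{\|x_{t_1}-x^*\|\le D\}\big]\le C\cdot C(D)\,T^{-p(1-\mathfrak b)}+CT^{-\mathfrak b}\log T=o(T^{-\gamma}).$$
The complementary event has probability at most $C/D^2$. Apply Markov's inequality, let $T\to\infty$, and then let $D\to\infty$. This proves convergence in probability.

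Under Assumption 3, $C(D)$ is polynomial and all moments are bounded. Thus $\sup_t\mathbb E\,C(1+\|x_t-x^*\|)<\infty$, and the same estimate holds without the indicator. ∎

### C. Proof for Theorem 3

Take the field and the initial point of Lemma 7(a), with no noise in those coordinates. Add a coordinate $w$ with field $w/2$, initial value $0$ and i.i.d. standard Gaussian noise. The product field is $2$-co-coercive, hence $1$-co-coercive. It defines a game by (1), and Assumptions 1–3 hold.

Suppose $t^\gamma\|v(x_t)\|^2$ is bounded in probability. It suffices to consider $0<\gamma<1$. The first three coordinates are deterministic, so their squared residual $g_t^2$ is $O(t^{-\gamma})$. By Lemma 7, $S_t\to\infty$.

The last coordinate is a centered Gaussian, so its variance $V_t$ is also $O(t^{-\gamma})$. Moreover,
$$V_{t+1}=(1-\beta_t/2)^2V_t+\beta_t^2\ge V_t+\tfrac12\beta_t^2-\tfrac12V_t^2.$$
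Summing gives
$$\sum_{t=T}^{2T-1}\beta_t^2\le2V_{2T}+\sum_{t=T}^{2T-1}V_t^2=O(T^{1-2\gamma}).$$
By Cauchy–Schwarz and summation over dyadic blocks, $S_t=O(t^{1-\gamma})$. Therefore $S_t^{\gamma/(1-\gamma)}g_t^2$ is bounded. Lemma 7(a) forces $\gamma/(1-\gamma)\le11/6$, that is, $\gamma\le11/17$.

Under Assumption 4, $S_t$ is of order $t^{1-\mathfrak b}$. The bound on $S_t$ then gives $\gamma\le\mathfrak b$, and Lemma 7(a) gives $\gamma/(1-\mathfrak b)\le11/6$. ∎

### D. Proof for Theorem 4

For (a), let $x^*$ be the equilibrium near which $v$ is $C^k$, and repeat Appendix I-B with Lemma 6(b). For (b), repeat Appendix I-C with Lemma 7(b), which gives $\gamma/(1-\gamma)\le1$. ∎

## Appendix II. Proofs from Section V

### A. Proof for Lemma 1

Define
$$W_A(x)=\inf_y\Big\{\|F(y)\|^2+\frac{\|x-y\|^2}{A}\Big\}.$$
Since $F$ is $(1/\lambda)$-Lipschitz, $\|F(x)\|^2\le2W_{\lambda^2}(x)$.

*One step.* Let $0<\beta\le\lambda$ and write $y^+=y-\beta F(y)$. For any $w$, put $\Delta=F(w)-F(y)$. Co-coercivity reads $\beta\langle\Delta,F(y)\rangle\le\langle\Delta,w-y^+\rangle-\lambda\|\Delta\|^2$. Hence
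$$\|F(w)\|^2-\|F(y)\|^2=2\langle\Delta,F(y)\rangle+\|\Delta\|^2\le\frac2\beta\langle\Delta,w-y^+\rangle-\frac\lambda\beta\|\Delta\|^2\le\frac{\|w-y^+\|^2}{\lambda\beta}.$$
Add $\|x^+-w\|^2/A$ and minimize over $w$ to obtain
$$W_A(x^+)\le\|F(y)\|^2+\frac{\|x^+-y^+\|^2}{A+\lambda\beta}.$$
Since $\|x^+-y^+\|\le\|x-y\|$, it follows that $W_A(x^+)\le W_{A+\lambda\beta}(x)$.

For each fixed $y$, centered noise adds only its second moment to $\|x^+-y\|^2$. Therefore
$$\mathbb E[W_{A_{t+1}}(x_{t+1})\mid\mathcal F_t]\le W_{A_t}(x_t)+\frac{\beta_t^2\,\mathbb E[\|M_{t+1}\|^2\mid\mathcal F_t]}{A_{t+1}}.\tag{5}$$

*Comparison with the flow.* With $\Delta_s=F(x)-F(\Phi_sy)$,
$$\frac d{ds}\|x-sF(x)-\Phi_sy\|^2\le-2\lambda\|\Delta_s\|^2+2s\langle\Delta_s,F(x)\rangle\le\frac{s^2\|F(x)\|^2}{2\lambda}.$$
Thus $\|x^+-\Phi_\beta y\|^2\le\|x-y\|^2+\beta^2\|F(x)\|^2$. Adding the noise and iterating gives
$$\mathbb E\big[\|x_{t_2}-\Phi_Sx_{t_1}\|^2\mid\mathcal F_{t_1}\big]\le\sum_{t=t_1}^{t_2-1}\beta_t^2\,\mathbb E\big[\|F(x_t)\|^2+\|M_{t+1}\|^2\mid\mathcal F_{t_1}\big].$$
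To finish, sum (5) over $t_2\le t<T$, and take $y=\Phi_Sx_{t_1}$ in the definition of $W_{A_{t_2}}(x_{t_2})$. ∎

### B. Proof for Lemma 2

Differentiating the co-coercivity inequality gives $\langle J_*h,h\rangle\ge\lambda\|J_*h\|^2$. Let $\Sigma=(J_*+J_*^\top)/2$. If $\Sigma h=0$, then $J_*h=0$, and so $J_*^\top h=0$ as well. Thus $\langle J_*\xi,\zeta\rangle$ depends only on the projections of $\xi$ and $\zeta$ onto the range of $\Sigma$.

If $\Sigma=0$, take $\alpha=0$. Otherwise take $\alpha$ to be $\|J_*\|$ divided by the smallest positive eigenvalue of $\Sigma$. ∎

### C. Proof for Lemma 3

After translating the argument and the value of $F$, assume $x=0$ and $F(0)=0$. Write $P=\sum_{j=1}^{k-1}P_j$ with $P_j$ homogeneous of degree $j$, so that $P_1=J$. Implied constants depend only on $k$. We use the fact that the coefficients of a polynomial of bounded degree are bounded by a constant times its maximum on a fixed interval or square.

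For $|a|\le1$, (3) gives $F(sa\xi)=P(sa\xi)+O(s^k)$, and $s^k\le s\eta$. For $a\in[0,1]$, monotonicity along the ray gives
$$0\le\langle F(sa\xi),\xi\rangle\le\langle F(\xi),\xi\rangle\le s\eta.$$
So all coefficients of $a\mapsto\langle P(sa\xi),\xi\rangle$ are $O(s\eta)$, and likewise for $\zeta$. The linear coefficients give (a). We also obtain, for both signs of $a$,
$$m(0,sa\xi)+m(0,sa\zeta)=O(s^2\eta),\qquad|a|\le1.\tag{6}$$

Monotonicity can be written as
$$\langle F(y),z\rangle+\langle F(z),y\rangle\le m(0,y)+m(0,z).\tag{7}$$
Take $y=sa\xi$ and $z=sb\zeta$, divide by $s$, and use (6). This gives
$$B(a,b):=b\langle P(sa\xi),\zeta\rangle+a\langle P(sb\zeta),\xi\rangle\le Cs\eta\quad\text{on }[-1,1]^2.$$
The first term is odd in $b$ and the second is odd in $a$. Hence the four values $B(\pm a,\pm b)$ sum to zero, and $|B|\le3Cs\eta$.

For $j\ge2$, the coefficient of $ab^j$ in $B$ is $s^j\langle P_j(\zeta),\xi\rangle$, so this quantity is $O(s\eta)$. Consequently
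$$\langle F(\pm s\zeta),\xi\rangle=\pm s\langle J\zeta,\xi\rangle+O(s\eta).$$
Now apply (7) with $y=\xi$ and $z=\pm s\zeta$. The right side is $O(s\eta)$, so
$$|\langle F(\xi),\zeta\rangle+\langle J\zeta,\xi\rangle|\le C\eta.$$
Since $J+J^\top\succeq0$, part (a) gives $|\langle J\xi,\zeta\rangle+\langle J\zeta,\xi\rangle|\le C\eta$. This proves (b).

Finally,
$$m(\xi,\zeta)=m(0,\xi)+m(0,\zeta)-\langle F(\xi),\zeta\rangle-\langle F(\zeta),\xi\rangle.$$
By (b), the last two inner products sum to $\langle J\xi,\zeta\rangle+\langle J\zeta,\xi\rangle+O(\eta)=O(\eta)$. This proves (c). ∎

### D. Proof for Lemma 4

Write $h(s)=\sum_{j=0}^{11}c_js^j+O(s^{12})$, where $|c_j|\le1$. Since $h\ge0$ and $r^{12}\le\varepsilon$, for $a\in[0,1]$ we have
$$\sum_{j=0}^{11}\frac{c_jr^j}{j+1}a^{j+1}=\frac1r\int_0^{ar}h+O(r^{12})=O(\varepsilon).$$
Therefore $|c_j|\le C\min\{1,\varepsilon r^{-j}\}$.

For $j\le2$, the bound $\rho^2\le r$ gives $|c_j|\rho^{j+2}\le C\varepsilon r^{1-j/2}\le C\varepsilon$. For $j>2$, use $\min\{1,y\}\le y^{(j+2)/(2j)}$. The powers of $r$ cancel, leaving
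$$|c_j|\rho^{j+2}\le C\varepsilon^{\frac{j+2}{2j}+\frac{j+2}{24}}=C\varepsilon^{\,1+\frac{(j-4)(j-6)}{24j}}.$$
This is at most $C\varepsilon$ unless $j=5$. The remainder is controlled too, since $\rho\le\varepsilon^{1/12}$ gives $\rho^{14}\le\varepsilon$.

For $j=5$, choose $s=\pm\rho$ so that $c_5s^5\le0$. Because $h(s)\ge0$, the other terms must compensate, and so $|c_5|\rho^7\le C\varepsilon$. Hence $\rho^2h\le C\varepsilon$ on $[0,\rho]$, which proves the claim. ∎

### E. Proof for Lemma 5

Put $s=\varepsilon^\delta$. Since $F$ is $1$-Lipschitz, the quantity to be bounded is at most $r^2\le2r$. This settles the case $s>1/2$, and then the case $r<\varepsilon$. Assume from now on that $s\le1/2$ and $r\ge\varepsilon$. Note that $s^{k-1}\le\varepsilon^2$, that $k>13$, and that (3) holds at every point of $B_1$.

Define
$$\xi=\frac{y-x}r,\qquad\zeta=\frac{z-x}r,\qquad\rho=\max\{r,(r\varepsilon^{1/12})^{1/2}\},\qquad Y=x+\rho\xi,\qquad Z=x+\rho\zeta.$$
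We claim that
$$Y,Z\in B_2,\qquad m(x,Y),\ m(x,Z)\le C\varepsilon.$$
If $r\ge\varepsilon^{1/12}$, then $Y=y$ and $Z=z$, and the claim is immediate. Otherwise $\rho\le1$. The function $h(a)=\langle DF(x+a\xi)\xi,\xi\rangle$ is nonnegative and satisfies $m(x,x+a\xi)=a\int_0^ah$. The claim follows from Lemma 4, applied to $h$ and to its analogue for $\zeta$.

Apply Lemma 3(c) at $x$ with the displacements $Y-x$ and $-x$. It gives $e(Y)\le C\varepsilon/s$, and similarly $e(Z)\le C\varepsilon/s$. By (4), $|\langle F(U),V\rangle|\le C\varepsilon/s^2$ for all $U,V\in\{x,Y,Z\}$. Hence
$$|\langle F(Y)-F(x),Z-x\rangle|\le C\varepsilon/s^2.$$
With $J=DF(x)$, Lemma 3(b) now yields $\rho^2|\langle J\xi,\zeta\rangle|\le C\varepsilon/s^2$.

Apply Lemma 3(b) once more, with the original displacements $r\xi$ and $r\zeta$:
$$|\langle F(y)-F(x),z-x\rangle|\le C\Big(\frac{r^2}{\rho^2}\,\frac{\varepsilon}{s^2}+\frac{\varepsilon r^2}{s}+\varepsilon^2\Big).$$
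Since $r^2/\rho^2\le r\varepsilon^{-1/12}$ and $\varepsilon\le r\le2$, the right side is at most $Cr\varepsilon^{11/12-2\delta}$. ∎

### F. Proof for Lemma 6

*Rescaling.* Put $G(x)=F(x^*+Dx)/K$ with $K\ge\max\{D,D/\lambda\}$. Then $G$ is $1$-co-coercive, and $DG(0)$ satisfies Lemma 2 with the same $\alpha$.

In case (a), choose $\delta\in(0,\frac1{12})$ with $\nu:=\frac{11}{12}-3\delta\ge p/2$, and an integer $k\ge1+2/\delta$. Take $K$ large enough that $G$ is normalized of order $k$. Under Assumption 3(b), $K$ can be polynomial in $D$.

In case (b), the Taylor remainder of $F$ at $x^*$ is at most $H\|h\|^k$ for some $H$ and all $h$. Indeed, this holds near zero by Taylor's theorem, and elsewhere because $F$ is Lipschitz and the Taylor polynomial has degree less than $k$. Requiring $K\ge HD^k$ makes (3) hold for $G$ at $0$.

Time $S$ for $F$ corresponds to time $KS/D\ge S$ for $G$. It therefore suffices to prove the bound for $G$ on $B_1$ with a constant $C$ independent of $D$, and then set $C(D)=CK^2$. We write $F$ for $G$ from now on.

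*Dissipation along the flow.* Let $x(t)$ be a trajectory starting in $B_1$, and put $g(t)=\|F(x(t))\|$. We have
$$\frac d{dt}\|x(t)\|^2=-2e(x(t)),\qquad\frac d{dt}\|x(t+\tau)-x(t)\|^2=-2m(x(t),x(t+\tau)).$$
So the trajectory stays in $B_1$, and $g$ is nonincreasing and at most $1$.

Fix $R\ge2$. We may assume $g(R)>0$. Let $\operatorname{avg}$ denote the average over $t\in[R,2R]$. For $\tau>0$, $0\le\tau'\le\tau$ and $r=\min\{g(R)\tau,2\}$, the identities give
$$\operatorname{avg}e(x(t+\tau'))\le\frac1{2R},\qquad\operatorname{avg}m(x(t),x(t+\tau'))\le\frac{r^2}{2R}.\tag{8}$$
Define the mean field over a window of length $\tau$ by
$$\bar F_\tau(t)=\frac1\tau\int_0^\tau F(x(t+\tau'))\,d\tau'=\frac{x(t)-x(t+\tau)}\tau.$$

*Part (a).* Apply Lemma 5 to $x=x(t)$, $y=x(t+\tau')$ and $z=x(t+\tau)$, with
$$\varepsilon=\frac1R+e(x)+\frac{m(x,y)+m(x,z)}{r^2}.$$
By (8), $\operatorname{avg}\varepsilon\le3/R$. Jensen's inequality gives
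$$\operatorname{avg}\big|\langle F(x(t+\tau'))-F(x(t)),\bar F_\tau(t)\rangle\big|\le Cg(R)R^{-11/12+2\delta}.\tag{9}$$
Next,
$$\partial_\tau\|\bar F_\tau(t)\|^2=\frac2{\tau^2}\int_0^\tau\big\langle F(x(t+\tau))-F(x(t+\tau')),\bar F_\tau(t)\big\rangle\,d\tau'.$$
Add and subtract $F(x(t))$, and use (9) twice:
$$\operatorname{avg}\big|\partial_\tau\|\bar F_\tau\|^2\big|\le\frac{Cg(R)R^{-11/12+2\delta}}{\tau}.$$

Integrate over $\tau\in[1/R,R]$. At the upper end, $\|\bar F_R\|\le2/R$. At the lower end, the Lipschitz bound gives $\|\bar F_{1/R}(t)-F(x(t))\|\le g(R)/R$, and hence $g(t)^2\le\|\bar F_{1/R}(t)\|^2+2g(R)/R$. Absorbing the factor $\log R$ into $R^\delta$, we obtain
$$g(2R)^2\le4R^{-2}+Cg(R)R^{-\nu}.$$
Thus $\varphi(R)=R^\nu g(R)$ satisfies $\varphi(2R)^2\le C(1+\varphi(R))$, so it is bounded along powers of two. Since $g$ is nonincreasing and at most $1$, we get $g(R)^2\le CR^{-p}$ for all $R>0$.

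*Part (b).* Let $R\ge2^k$. We have
$$\tfrac12\partial_\tau\|x(t+\tau)-x(t)\|^2=\langle F(x(t+\tau)),x(t)\rangle-e(x(t+\tau)).$$
By (8), and (4) with $s=R^{-1/k}$, its average is at most $CR^{-1+1/k}$. Hence $\operatorname{avg}\|\bar F_\tau\|^2\le CR^{-1+1/k}/\tau$.

Co-coercivity and (8) also give $\operatorname{avg}\|\bar F_\tau(t)-F(x(t))\|^2\le g(R)^2\tau^2/(2R)$. Taking $\tau=\sqrt R/4$ yields
$$g(2R)^2\le CR^{-p}+g(R)^2/16.$$
Since $2^p<16$, induction along powers of two and monotonicity of $g$ finish the proof. ∎

### G. Proof for Lemma 7

We start with two observations. Suppose the Jacobian of a $C^1$ field $G$ has symmetric part $\Sigma$ and skew part $\Lambda$, and that everywhere
$$0\preceq\Sigma\preceq CI,\qquad\|\Lambda h\|^2\le C\langle\Sigma h,h\rangle.\tag{10}$$
Then $\|DG\,h\|^2\le4C\langle DG\,h,h\rangle$. Integrating along segments and using Jensen's inequality shows that $cG$ is $2$-co-coercive for some $c\in(0,1]$ depending only on $C$.

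Second, a $2$-co-coercive field is $\frac12$-Lipschitz, so $\|F(x_{t+1})\|\ge(1-\beta_t/2)\|F(x_t)\|$. Both fields below have $F(x_0)\ne0$, which settles the case of bounded $S_t$. Assume from now on that $S_t\to\infty$.

Fix nondecreasing $C^\infty$ functions $\chi,\theta:\mathbb R\to[0,1]$ such that:

- $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$;
- $\theta=0$ on $(-\infty,\frac14]$, $\theta=1$ on $[2,\infty)$, and $\theta'\ge1$ on $[\frac12,1]$.

In particular, $\theta(\frac12)>0$.

**Part (a).**

*Step 1: the field.* For $j\ge1$, put $\chi_j(z)=\chi(16^jz)$ and $\theta_j(z)=\theta(16^jz)$. Define
$$\Omega=\sum_jw_j^4\chi_j,\qquad\mu=\sum_j\big(w_j^4(\chi_j')^2+w_j^6\chi_j^2\big),\qquad\psi=\sum_j\varepsilon_j\theta_j,\qquad\varepsilon_j=K_jw_j^6.$$
The number $K_j\ge1$ depends only on $j$ and is fixed in Step 2. The numbers $w_j\in(0,2^{-j}]$ are chosen successively. We take each so small that $\varepsilon_j\le\varepsilon_{j-1}/2$ for $j\ge2$, and that the $j$-th term of each series has $C^{j+1}$ norm at most $2^{-j}$. Step 4 adds one more smallness requirement. The three sums are then $C^\infty$, vanish for $z\le0$, and have $C^2$ norm at most $1$.

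For $x=(y,z)\in\mathbb R^2\times\mathbb R$, set
$$G=\nabla f+(\Omega(z)y^\perp,0),\qquad f=(100+z^2)\|y\|^6+\tfrac12\mu(z)\|y\|^2+\int_0^z\psi.$$
With $a=6(100+z^2)\|y\|^4+\mu(z)$, the components are
$$G_y=ay+\Omega y^\perp,\qquad G_z=2z\|y\|^6+\tfrac12\mu'\|y\|^2+\psi.$$

*Step 2: co-coercivity.* Work on $B_2$, and let $Q(\xi,\zeta)$ be the quadratic form of $DG$ at $(\xi,\zeta)\in\mathbb R^2\times\mathbb R$. The first term of $f$ contributes at least
$$600\|y\|^4\|\xi\|^2-48\|y\|^5\|\xi\||\zeta|+2\|y\|^6\zeta^2\ge\|y\|^6\zeta^2.$$
With $E=\|y\|^6+\psi'(z)$, it follows that
$$Q\ge\mu\|\xi\|^2-(2|\mu'|+\Omega')\|y\|\|\xi\||\zeta|+\big(E-\tfrac12|\mu''|\|y\|^2\big)\zeta^2.$$

The functions $\mu'$, $\mu''$ and $\Omega'$ vanish outside the disjoint intervals $I_j=[16^{-j}/2,16^{-j}]$. On $I_j$ we have $\mu\ge w_j^4(\chi_j')^2$, and both $\mu'$ and $\Omega'$ contain the factor $w_j^4\chi_j'$. So there is $L_j\ge1$, depending only on $j$, such that on $I_j$
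$$(2|\mu'|+\Omega')^2\le L_jw_j^4\mu,\qquad|\mu''|\le L_jw_j^4.$$
Also on $I_j$, $E\ge\|y\|^6+K_jw_j^6\ge K_j^{2/3}w_j^4\|y\|^2$. Take $K_j=(2L_j)^{3/2}$. Then, throughout $B_2$,
$$(2|\mu'|+\Omega')^2\|y\|^2\le\tfrac12\mu E,\qquad|\mu''|\|y\|^2\le\tfrac12E.$$
These inequalities give
$$Q\ge\tfrac12\big(\mu\|\xi\|^2+E\zeta^2\big).\tag{11}$$

The skew part of $DG$ maps $(\xi,\zeta)$ to a vector of norm at most $\Omega\|\xi\|+\Omega'\|y\|(\|\xi\|+|\zeta|)$. By Cauchy–Schwarz, $\Omega^2\le(\sum w_j^2)(\sum w_j^6\chi_j^2)\le\mu$. Also $(\Omega')^2\|y\|^2\le\mu E$, and $\mu$ and $E$ are bounded. Hence (10) holds on $B_2$ with an absolute constant.

To obtain a global field, define
$$\tilde G(x)=\big(1-\chi(\|x\|/4)\big)G(x)+L\,\chi(\|x\|/2)\,x.$$
On $B_2$, this adds to $G$ a field with bounded, symmetric, positive semidefinite Jacobian. Outside $B_2$, the Jacobian of $\tilde G$ is $LI$ plus a matrix bounded by an absolute constant. For a large absolute constant $L$, (10) therefore holds everywhere.

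Thus $F=c\tilde G$ is $2$-co-coercive for an absolute constant $c\in(0,1]$. It vanishes at $0$, equals $cG$ on $B_1$, and is linear outside $B_4$. In particular, its derivatives of positive order are bounded.

*Step 3: the trajectory.* Start with $\|y_0\|=z_0=\frac12$. Write $\hat\beta_t=c\beta_t$ and $\hat S_t=cS_t$. The iterates stay in $B_1$.

We have $G_z(y,0)=0$, and (11) gives $\partial_zG_z\ge\psi'/2$. So $G_z\ge\psi/2$ for $z\ge0$. We also have $G_y(0,z)=0$. Since $F$ is $\frac12$-Lipschitz, these facts give
$$\tfrac12z_t\le z_{t+1}\le z_t-\tfrac12\hat\beta_t\psi(z_t),\qquad\|y_{t+1}\|\ge(1-\hat\beta_ta_t)\|y_t\|,\qquad\hat\beta_ta_t\le\tfrac12,\tag{12}$$
where $a_t$ is the value of $a$ at $x_t$. Further, co-coercivity gives $\|x_{t+1}\|^2\le\|x_t\|^2-\hat\beta_t\langle G(x_t),x_t\rangle$, and $\langle G(x_t),x_t\rangle\ge600\|y_t\|^6$. Hence
$$\sum_t\hat\beta_t\|y_t\|^6\le1/1200.\tag{13}$$

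Fix $j\ge2$, and put $\ell=16^{-j}$ and $R_j=\ell/(4\varepsilon_j)$. The supports of the cutoffs give:

- $\mu\le2\varepsilon_j$ and $\mu'=0$ on $[\ell,8\ell]$;
- $\psi\le2\varepsilon_j$ on $[\ell,4\ell]$;
- $\psi\ge\varepsilon_{j-1}\theta(\frac12)$ on $[8\ell,\infty)$;
- $\Omega\ge w_j^4$ on $[\ell,\infty)$.

We claim that $z_t\ge\ell$ whenever $\hat S_t\le R_j$. By (12), the first iterate with $z_t\le4\ell$ has $z_t\ge2\ell$. On $[\ell,4\ell]$ we have $G_z\le8\ell\|y\|^6+2\varepsilon_j$. By (13), the steps taken from this interval lower $z$ by at most $8\ell/1200+2\varepsilon_jR_j<\ell$ in total. This proves the claim.

For such $t$ we next bound the damping due to $\mu$. By (12), the steps with $z_i>8\ell$ have $\sum\hat\beta_i\le1/(\varepsilon_{j-1}\theta(\frac12))$, and $\mu\le1$ always. At the other steps, $\mu\le2\varepsilon_j$. Therefore
$$\sum_{i<t}\hat\beta_i\mu(z_i)\le N_j:=1+\frac1{\varepsilon_{j-1}\theta(\frac12)}.$$
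Since $(1-s)^{-4}\le1+30s$ on $[0,\frac12]$, (12) gives
$$\|y_{i+1}\|^{-4}\le\big(1+30\hat\beta_i\mu(z_i)\big)\|y_i\|^{-4}+C\hat\beta_i.$$
It follows that $\|y_t\|^{-4}\le Ce^{30N_j}(1+\hat S_t)$.

*Step 4: the residual.* If $R_j\ge2$, some $t$ has $\hat S_t\in[R_j/2,R_j]$, because $\hat\beta_i\le1$. The two terms of $G_y$ are orthogonal, and $w_j^4=(\ell/(4K_jR_j))^{2/3}$. At this time,
$$\|F(x_t)\|\ge c\,\Omega(z_t)\|y_t\|\ge c\,w_j^4\|y_t\|\ge\kappa_jR_j^{-11/12}.$$
Here $\kappa_j>0$ depends only on $j$ and $w_{j-1}$. It does not depend on the stepsizes or on $w_j,w_{j+1},\dots$.

Our last requirement is that $w_j$ be so small that $R_j\ge j$ and $\kappa_j\log R_j\ge1$. Along the selected times, $S_t\ge R_j/2$, and so
$$S_t^{\,p}\|F(x_t)\|^2\ge\frac{2^{-p}R_j^{\,p-11/6}}{\log^2R_j}\longrightarrow\infty\quad\text{for every }p>11/6.$$

**Part (b).** Let $r_0=1$, choose $0<r_j\le r_{j-1}/16$ successively, and put $\omega_j=2^{-j}r_j$. For $x\in\mathbb R^2$ and $\rho=\|x\|$, define $G(x)=\psi(\rho)x/\rho+\Omega(\rho)x^\perp$ and $G(0)=0$, where now
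$$\Omega(\rho)=\sum_{j\ge1}\omega_j\chi(\rho/r_j),\qquad\psi(\rho)=\sum_{j\ge1}\omega_jr_j\big(K\theta(\rho/r_j)+\rho\chi(\rho/r_j)\big),$$
and $K=\max\chi'/\theta(\frac12)$. The $j$-th term of $G$ is smooth and vanishes near $0$. Its first derivatives are $O(\omega_j)$, and its second derivatives are $O(\omega_j/r_j)=O(2^{-j})$. So $G\in C^2$, and $DG$ is bounded by an absolute constant.

In the polar frame,
$$DG=\begin{pmatrix}\psi'&-\Omega\\ \Omega+\rho\Omega'&\psi/\rho\end{pmatrix}.$$
Let $\mu=\min\{\psi',\psi/\rho\}$. The term $\rho\Omega'$ is nonzero only on the intervals $[r_j/2,r_j]$, where $\rho\Omega'\le\omega_j\max\chi'\le\mu$. Hence the symmetric part of $DG$ is at least $\frac\mu2I$. By Cauchy–Schwarz, $\Omega^2\le\sum_j\omega_jr_j\chi(\rho/r_j)\le\mu$. Thus (10) holds, and $F=cG$ is $2$-co-coercive for an absolute constant $c\in(0,1]$.

Start with $\|x_0\|=1$, and define $\hat\beta_t$ and $\hat S_t$ as before. The radii $\rho_t=\|x_t\|$ satisfy $\rho_t\le1$ and $\rho_{t+1}\ge\rho_t-\hat\beta_t\psi(\rho_t)\ge\rho_t/2$. The first radius below $r_{j-1}/4$ is therefore at least $r_{j-1}/8$. Below $r_{j-1}/4$ we have $\psi\le(K+1)r_j^2$. It follows that $\rho_t\ge r_{j-1}/16\ge r_j$ whenever
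$$\hat S_t\le R_j:=\frac{r_{j-1}}{16(K+1)r_j^2}.$$
At these times,
$$\|F(x_t)\|\ge c\,\omega_jr_{j-1}/16=\kappa_jR_j^{-1/2},$$
where $\kappa_j>0$ depends only on $j$ and $r_{j-1}$. Choose $r_j$ so small that $R_j\ge j$ and $\kappa_j\log R_j\ge1$. As in Step 4, $\limsup_tS_t^{\,p}\|F(x_t)\|^2=\infty$ for every $p>1$. ∎
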